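# Following the Best Last Score is Self-Optimising in Finite Ergodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Legg and Hutter showed that a single policy can achieve the optimal average reward in every finite stationary ergodic Markov decision process (MDP) with given action and perception spaces. We give a short, self-contained proof. Our policy follows whichever deterministic stationary policy did best on its latest trial, and from time to time it forgets all past trials. It uses no model of the environment, no random exploration and no confidence bounds. Its average reward converges to the optimum both in expectation and with probability 1.

## 1 Introduction

A finite ergodic MDP has a stationary policy that performs almost optimally over a long trial, wherever the trial begins. Suppose that an agent scores each deterministic stationary policy by its latest trial and always tries one with the highest score. The good policy keeps a high score, so any policy that does badly once falls behind it and is not tried again. There are only finitely many candidates, and hence only a bounded number of bad trials.

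In this paper we turn this observation into a proof of the theorem of Legg and Hutter [7, Theorem 7.1] that finite stationary ergodic MDPs admit *self-optimising policies*. Their proof estimates the transition probabilities and then studies how errors in the estimate affect long run values. Ours needs neither step.

The argument consists of two standard facts, Lemmas 4.1 and 5.1, followed by the counting argument above. We prove both lemmas in full, including the solvability of the Bellman equation, which [7] takes from the literature. Beyond elementary probability we use only the contraction mapping theorem and the Bolzano–Weierstrass theorem. Section 6 credits the closest earlier methods and compares them with ours.

Our notation mostly follows [7]. For a finite set $I$ of consecutive cycles, $\bar r_I$ denotes the average of the rewards received in $I$. We write $\bar r_{1:k}$ when $I=\{1,\dots,k\}$.

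## 2 Markov Decision Processes

Fix a finite **action space** $\mathcal Y$ and a finite **perception space** $\mathcal X$. Each perception $x$ consists of an observation and a real reward $r(x)$. A positive affine change of the rewards affects neither our policy nor our conclusions, so we assume that $r(x)\in[0,1]$.

**2.1 Definition.** A **finite stationary MDP** is a family $\mu$ of probability distributions $\mu(\cdot|x,y)$ on $\mathcal X$, one for each $x\in\mathcal X$ and $y\in\mathcal Y$. In cycle $k\ge1$ a **policy** chooses an action $y_k$, possibly at random, on the basis of the history $x_0y_1x_1\dots y_{k-1}x_{k-1}$. Given this history and $y_k$, the perception $x_k$ has distribution $\mu(\cdot|x_{k-1},y_k)$. The reward is $r_k:=r(x_k)$.

The initial perception $x_0$ may have any distribution. If the environment supplies none, one arbitrary action produces it, and this changes averages over $k$ cycles by only $O(1/k)$.

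Let $\mathcal X_\mu$ be the set of **possible** perceptions, those which occur with positive probability under some policy. No transition of positive probability leaves this set.

**2.2 Definition.** The MDP $\mu$ is **ergodic** if some policy, with probability 1, meets every $x\in\mathcal X_\mu$ infinitely often.

Such MDPs are also called *communicating*. Other policies are allowed to produce periodic chains, or chains with several recurrent classes.

The definition in [7] is worded in terms of observations, while the proof there uses it for perceptions, as we do. When transitions depend on a perception only through its observation, our proof covers either wording (see the end of Section 4).

Without that proviso, recurrence of observations is too weak for the theorem. Take a single observation, two actions and initial reward $\frac12$, and let the first action decide whether all later rewards are 0 or all are 1. No policy is self-optimising both here and in the MDP with the two actions exchanged.

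**2.3 Definition.** A **rule** is a map $f:\mathcal X\to\mathcal Y$. The agent **follows** $f$ in cycle $k$ if $y_k=f(x_{k-1})$.

Rules are thus the deterministic stationary policies. There are $N:=|\mathcal Y|^{|\mathcal X|}$ of them.

## 3 Expected Value

**3.1 Definition.** The **expected average value** of a policy $\pi$ in $\mu$ is $\bar V_{1k}^{\pi\mu}:=\mathbf E(\bar r_{1:k})$. Its limit as $k\to\infty$, if there is one, is written $\bar V_{1\infty}^{\pi\mu}$. An **optimal policy** $\pi^\mu$ is one that maximises this limit, with randomised and history dependent policies allowed.

**3.2 Definition.** A policy $\pi$ is **self-optimising** in $\mu$ if

$$\left|\bar V_{1k}^{\pi\mu}-\bar V_{1k}^{\pi^\mu\mu}\right|\to0\qquad\text{as }k\to\infty .$$

The existence of $\pi^\mu$ for ergodic $\mu$ is part of Corollary 5.2 below.

## 4 An Optimal Stationary Policy

We first solve the Bellman equation. This is the only place where ergodicity is used. The method is the classical one of letting a discount factor tend to 1 (see Chapter V of [9]).

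**4.1 Lemma.** *For every finite stationary ergodic MDP $\mu$ there exist $\lambda\in[0,1]$ and $h:\mathcal X_\mu\to[0,\infty)$ such that for all $x\in\mathcal X_\mu$,*

$$\lambda+h(x)=\max_{y\in\mathcal Y}\sum_{x'\in\mathcal X_\mu}\mu(x'|x,y)\,\big[r(x')+h(x')\big].\tag{1}$$

**Proof.** For $\alpha\in[\frac12,1)$ the map

$$(B_\alpha v)(x):=\max_y\sum_{x'}\mu(x'|x,y)\,[r(x')+\alpha v(x')]$$

is a contraction, in the maximum norm, of the cube $[0,\frac1{1-\alpha}]^{\mathcal X_\mu}$ into itself. Let $v$ be its fixed point, and put $\lambda_\alpha:=(1-\alpha)\min v\in[0,1]$ and $h_\alpha:=v-\min v\ge0$. Then

$$\lambda_\alpha+h_\alpha(x)=\max_y\sum_{x'}\mu(x'|x,y)\,[r(x')+\alpha h_\alpha(x')].\tag{2}$$

It suffices to bound $h_\alpha$ independently of $\alpha$, for then $(\lambda_\alpha,h_\alpha)$ converges along some sequence $\alpha\to1$, and (2) becomes (1) in the limit.

Let $p$ be the least positive transition probability, and write $x\to x'$ if $\mu(x'|x,y)>0$ for some $y$. In that case (2) gives $1+h_\alpha(x)\ge\frac p2h_\alpha(x')$, and so

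$$1+h_\alpha(x')\le\tfrac3p\,\big(1+h_\alpha(x)\big).$$

By ergodicity, any possible perception leads to any other along a chain of arrows, and a shortest chain has fewer than $|\mathcal X|$ of them. Starting from a perception where $h_\alpha$ vanishes, we obtain $h_\alpha\le(3/p)^{|\mathcal X|}$. □

Fix such $\lambda$ and $h$, and let $f^*$ be a rule that attains the maximum in (1) at every $x\in\mathcal X_\mu$. These objects appear only in the analysis, and the agent does not know them.

If transitions depend only on the observation and the action, then by (2) the value $h_\alpha(x)$ depends only on the observation in $x$. It is then enough to have chains between the possible observations. So in this case the lemma, and all that follows, needs only the recurrence of observations.

## 5 Convergence of Average Reward

Up to a small random error, no behaviour earns more than $\lambda$ per cycle over a long interval, and following $f^*$ earns exactly $\lambda$. The telescoping argument that shows this is standard; compare Lemma 1 of [2]. We need only a second moment bound on the error.

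**5.1 Lemma.** *For every finite stationary ergodic MDP $\mu$ there is a constant $c$ with the following property. Under any policy, and for any fixed interval $I=\{k+1,\dots,k+m\}$, there is a random variable $\xi_I$ such that*

$$\mathbf E(\xi_I^2)\le\frac{c^2}{m}\qquad\text{and}\qquad\bar r_I\le\lambda+\xi_I .$$

*Moreover, $\bar r_I=\lambda+\xi_I$ on those runs in which the agent follows $f^*$ throughout $I$.*

**Proof.** Let $b:=1+\max h$ and define

$$d_i:=r_i+h(x_i)-\sum_{x'}\mu(x'|x_{i-1},y_i)\,[r(x')+h(x')].$$

Then $|d_i|\le b$, and $d_i$ has mean zero given the history up to and including $y_i$. Hence $\mathbf E(d_id_j)=0$ for $i\ne j$. By (1),

$$r_i\le\lambda+h(x_{i-1})-h(x_i)+d_i,$$

with equality when $y_i=f^*(x_{i-1})$. Averaging over $I$ gives both claims about $\bar r_I$, with

$$\xi_I:=\frac1m\Big(h(x_k)-h(x_{k+m})+\sum_{i\in I}d_i\Big).$$

Finally $\mathbf E(\xi_I^2)\le(2b^2+2mb^2)/m^2\le4b^2/m$, so we may take $c:=2b$. □

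**5.2 Corollary.** *A finite stationary ergodic MDP $\mu$ has an optimal policy, and $\bar V_{1\infty}^{\pi^\mu\mu}=\lambda$.*

**Proof.** Take $I=\{1,\dots,k\}$, so that $\mathbf E|\xi_I|\le c/\sqrt k$. Every policy has $\bar V_{1k}^{\pi\mu}\le\lambda+c/\sqrt k$, and the policy that always follows $f^*$ also has $\bar V_{1k}^{\pi\mu}\ge\lambda-c/\sqrt k$. □

## 6 Following the Best Last Score is Self-Optimising

We can now define the policy. Even $f^*$ may have an unlucky trial, so the agent periodically discards its scores and starts again with longer trials.

**6.1 Definition.** The **best last score policy** divides time into episodes $e=1,2,\dots$, where episode $e$ consists of $e$ **trials** of $e^3$ cycles each.

1. At the start of each episode, give every rule the score $+\infty$.
2. In each trial, follow a rule with the highest score, breaking ties in a fixed order. Then replace that rule's score by the average reward of the trial.

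**6.2 Theorem.** *The best last score policy $\pi$ is self-optimising in every finite stationary ergodic MDP $\mu$ on $\mathcal X$ and $\mathcal Y$, that is,*

$$\left|\bar V_{1k}^{\pi\mu}-\bar V_{1k}^{\pi^\mu\mu}\right|\to0\qquad\text{as }k\to\infty .$$

*Furthermore, under $\pi$ the average reward actually received satisfies $\bar r_{1:k}\to\bar V_{1\infty}^{\pi^\mu\mu}$ with probability 1.*

Before the proof, we explain where the ideas come from and what has been removed from earlier arguments.

One approach is to learn a model. Hutter [5] outlines this for a sequence of policies indexed by the horizon, and Legg and Hutter [7] obtain a single policy by alternating exploration and exploitation in growing episodes. We keep their use of growing episodes. Pérez [8] gives a later account, with almost sure convergence, assuming a known lower bound on the positive transition probabilities. These arguments must show that exploration reaches every state and action, that the estimates converge, and that values are stable under perturbation of the model. Optimistic model based methods such as [6] give much better rates, using confidence sets and a planning problem over them.

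A second approach, which is ours, treats policies as experts. De Farias and Megiddo [3] follow experts for increasingly long phases, mixing random exploration with exploitation. Talvitie and Singh [11] and Azar, Lazaric and Brunskill [2] select among candidate policies in an unknown MDP. The work [2] is the closest to ours, since it too needs only the best candidate to behave regularly. It uses confidence bounds, a growing guess at the span of that candidate's bias function, and an elimination test. Regret balancing [1], stated for bandit and finite horizon problems, has a very short analysis that bounds each candidate's loss at its last use, but it must be given a high probability regret bound for the best candidate. One could also run an adversarial bandit algorithm (see [4]) over the trials, at the cost of proving its regret bound.

To prove the theorem along any of these expert lines, one needs some form of Sections 4 and 5 together with an analysis of the selection method. Here that analysis is the single paragraph on bad trials below. The agent only compares scores, so it needs no threshold for judging a trial bad and no estimate of the noise. The selection mechanism is an extreme case of the choice model of Sarin and Vahid [10], in which a player who starts with optimistic assessments and acts greedily is led to the action with the best worst payoff. Long trials make the worst payoff of $f^*$ in an episode nearly optimal.

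The price of this simplicity is slow learning, since the agent tries exponentially many rules.

**Proof.** The trials occupy fixed intervals of time, so Lemma 5.1 applies to each of them. Let $\delta_e$ be the largest value of $|\xi_I|$ over the $e$ trials $I$ of episode $e$. Bounding a maximum by a sum,

$$\mathbf E(\delta_e^2)\le e\cdot\frac{c^2}{e^3}=\frac{c^2}{e^2}.\tag{3}$$

Thus $\sum_e\delta_e^2$ has finite expectation, and so $\delta_e\to0$ with probability 1.

Fix a run, and call a trial $I$ of episode $e$ *bad* if $\bar r_I<\lambda-\delta_e$. By Lemma 5.1 no trial of $f^*$ is bad, so the score of $f^*$ is at least $\lambda-\delta_e$ throughout the episode. A rule that has a bad trial receives a score below this level, and is therefore not chosen again in that episode. Hence **each episode has at most $N$ bad trials**.

Every other trial of the episode has $|\bar r_I-\lambda|\le\delta_e$, the upper bound coming from Lemma 5.1. A bad trial has $|\bar r_I-\lambda|\le1$. So the total reward in episode $e$ differs from $e^4\lambda$ by at most $e^4\delta_e+Ne^3$. If cycle $k$ lies in episode $l+1$ with $l\ge1$, then $k\ge\sum_{e\le l}e^4\ge l^5/5$, and therefore

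$$|\bar r_{1:k}-\lambda|\le\frac5{l^5}\left(\sum_{e=1}^{l}\big(e^4\delta_e+Ne^3\big)+(l+1)^4\right).$$

The right hand side tends to 0 whenever $\delta_e\to0$, and so with probability 1. By (3) we have $\mathbf E(\delta_e)\le c/e$, so its expectation is $O(1/l)$ and $\bar V_{1k}^{\pi\mu}\to\lambda$. Since $\bar V_{1k}^{\pi^\mu\mu}\to\lambda$ by Corollary 5.2, both claims follow. □

**6.3 Remark.** The agent need not know the finite set $\mathcal X$ in advance. In each episode it can use the rules on the perceptions seen before that episode, extended by a fixed default action. On every run new perceptions eventually stop appearing. From then on one of these rules, of which there are at most $N$, acts exactly as $f^*$ does. The count of bad trials thus holds in all but finitely many episodes. This gives convergence with probability 1, and bounded convergence gives it in expectation.
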